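# Global Convergence of Texture Synthesis with Smoothed Total Variation Projections and Log-Concave Histograms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Texture synthesis by projection starts from white noise and alternately imposes a total variation bound and a gray-level histogram. The histogram constraint is a finite set, so the usual theory does not say whether the iterates ever approach both constraints. This article proves that they do, under two restrictions. The histogram must be log-concave and a Lipschitz image of a Gaussian, which includes the uniform one, and the total variation projection is smoothed at a scale $\varepsilon$. If the equalization is smoothed too, with suitable scales, the iterates converge almost surely to an image whose root mean square distance to both constraints decays polynomially with the number of pixels. This holds for the isotropic total variation. For the anisotropic total variation and other pairwise constraints, the equalization may be exact, and the expected squared distance per pixel after $\ell$ iterations is $O(\log(\ell/\varepsilon)/\ell+\varepsilon)$ in the limit of large images. Both proofs show that a wrong histogram makes the iteration unstable, at a rate bounded below by a relative entropy. A bimodal example shows that the assumption on the histogram cannot simply be dropped.**

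***Index Terms*—Total variation, texture synthesis, alternating projections, histogram equalization, log-concavity, entropy, global convergence.**

## I. Introduction

The total variation $\|f\|_{\rm TV}$ of an image is the $\ell^1$ norm of its gradient [1]. Fadili and Peyré [2] gave first order schemes to project onto the ball $\mathcal C=\{\|f\|_{\rm TV}\le\tau\}$, and used this projector to synthesize textures. Let $\mathcal C_V$ be the set of all arrangements of $N$ prescribed gray levels on $N$ pixels. Their algorithm is

$$f^{(\ell+1)}=\mathrm{Proj}_{\mathcal C_V}\big(\mathrm{Proj}_{\mathcal C}(f^{(\ell)})\big),\qquad f^{(0)}=\text{white noise}. \tag{1}$$

They express the hope that schemes of this kind reach the intersection of their constraints. The set $\mathcal C_V$ is described as convex in [2], but it consists of $N!$ isolated points, and convex feasibility theory does not apply.

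**Projections for synthesis.** Imposing statistics in turn on a noise image goes back to Heeger and Bergen [3] and to Portilla and Simoncelli [4]. The survey [5] records the lack of a convergence proof for these methods. General results on non-convex projections give convergence from a point close to the intersection [6], or convergence to a critical point that may be infeasible [7].

Bruna and Mallat [8] study gradient descent from white noise on finitely many statistics, and obtain convergence under a hypothesis of strict saddle type. De Bortoli et al. [9] analyze Langevin samplers, which inject new noise at every step. We are not aware of a global guarantee for alternating projections between a full histogram constraint and a spatial one.

**Almost sure convergence.** Our results concern log-concave histograms that are Lipschitz images of a Gaussian, and bounds $\tau=tN$ for any fixed $t>0$. This is the scaling of a homogeneous texture. Theorem 1 treats (1) with both projectors smoothed, at scales that may tend to zero with $N$. It shows that every stable fixed point is nearly feasible, and that almost every orbit converges to one. It covers the isotropic total variation of [2]. For a Gaussian histogram it also covers $\ell^1$ bounds on wavelet subbands.

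**A rate independent of the resolution.** Avoiding unstable fixed points could take arbitrarily long. Theorem 2 shows that it does not for pairwise constraints, such as the anisotropic total variation, when the start is Gaussian white noise. The equalization is now exact, and the smoothing of the other projector enters the iteration count only through a logarithm. On all large enough images, $O(\delta^{-2}\log(1/\delta))$ iterations give a root mean square error $\delta$, with smoothing of order $\delta^2$.

**Entropy and instability.** Projection onto $\mathcal C$ preserves the mean and narrows the histogram. Equalization widens it again, and so amplifies slowly varying perturbations. The logarithm of the amplification is at least the entropy lost by the histogram, which in turn controls the distance to the target. An orbit that stays infeasible therefore responds exponentially to its initial noise. Gaussian integration by parts only allows a polynomial response.

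The smoothings we use come from [10], [11]. The comparison of entropies under the convex order is due to Yu [12]. Bounding a response by Gaussian fluctuations is in the spirit of Aizenman and Wehr [13].

We do not prove convergence of (1) with the unsmoothed projector onto $\mathcal C$, nor a rate for the isotropic discretization. We also make no claim on the distribution of the output within the constraints.

## II. Notation and Elements of Information Theory

An image is a vector $f\in\mathbb R^N$ indexed by $x\in\{0,\dots,n-1\}^2$, with $N=n^2$ and $n\ge2$. We write $\|f\|$ for the Euclidean norm, $\|f\|_N=\|f\|/\sqrt N$, and $d(f,\cdot)$ for the distance to a set in the norm $\|\cdot\|_N$. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Frobenius norms. The discrete gradient $\nabla$ uses forward differences, set to zero across the border. Primes denote derivatives, including gradients, Hessians and Jacobian matrices. Scalar functions act on images pixel by pixel.

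The histogram of $f$ is $\mu_f=N^{-1}\sum_x\delta_{f_x}$. For a law $\rho$ on $\mathbb R$, $F_\rho$ is its distribution function and $h(\rho)$ its differential entropy. We write ${\rm KL}$ for relative entropy and $W$ for the quadratic Wasserstein distance, so that $W(\mu_f,\mu_g)\le\|f-g\|_N$. The relation $\rho\preceq\pi$ means that $\int U d\rho\le\int Ud\pi$ for every convex $U$. The centered Gaussian law of variance $\sigma^2$ is $\gamma_\sigma$, and $\Phi=F_{\gamma_1}$.

Let $Z$ be a standard Gaussian image. For any square integrable random image $Y$, Bessel's inequality gives

$$\|\mathbb E[YZ^\top]\|_{\rm HS}^2\le\mathbb E\|Y\|^2. \tag{2}$$

If $Y$ is a Lipschitz function of $Z$, integration by parts shows that $\mathbb E[YZ^\top]$ is the mean of its Jacobian.

If $\pi$ is the image of a standard Gaussian vector under an $L$-Lipschitz map, Talagrand's inequality [14] gives

$$W(\rho,\pi)^2\le2L^2\,{\rm KL}(\rho\|\pi). \tag{3}$$

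The Shannon entropy of an integer valued variable $X$ satisfies [15]

$${\rm Ent}(X)\le\tfrac12\log\big(2\pi e(\mathbb EX^2+\tfrac1{12})\big). \tag{4}$$

## III. Smoothed Projections

### A. Constraints

The target histogram is a density $\nu$ with quantile function $Q$ and variance $s_\nu^2$. We take its mean to be zero, which amounts to shifting the gray scale. Except in Section V-C, we assume the following.

**(H)** *The density $\nu$ is log-concave, and $Q\circ\Phi$ is $L$-Lipschitz for some $L$.*

This holds for Gaussians. It also holds for log-concave densities supported on a bounded interval and bounded below there, such as uniform laws and truncated Gaussians.

The gray levels are $v_i=N\int_{i/N}^{(i+1)/N}Q$ for $0\le i<N$, and $\mathcal C_V$ is the set of their arrangements. For a uniform $\nu$ they are equally spaced, as in [2]. The step function $Q_N$ with values $v_i$ is the orthogonal projection of $Q$ onto step functions in $L^2(0,1)$. Hence $Q_N\to Q$ in $L^2$, and

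$$d(g,\mathcal C_V)\le W(\mu_g,\nu)\quad\text{for all } g. \tag{5}$$

By Jensen's inequality, every $f\in\operatorname{conv}\mathcal C_V$ satisfies $\mu_f\preceq\nu$, and in particular $\|f\|_N\le s_\nu$. Since $\nu$ has moments of all orders, $\|v\|_\infty\le N^{o(1)}$.

The spatial constraint is

$$\mathcal C=\{g: J_j(g)\le t_jN,\ 1\le j\le r\},\qquad J_j(g)=\sum_{a\in\mathcal A_j}|B_ag|.$$

Here $t_j>0$, and each $B_a$ is a linear map into a Euclidean space. We require, for some constant $b$,

$$|\mathcal A_j|\le bN,\qquad\sum_{a\in\mathcal A_j}|B_ag|^2\le b\|\nabla g\|^2. \tag{6}$$

The constraint is of *difference type* if every coordinate of every $B_ag$ is a multiple of some $g_x-g_{x'}$. It is *pairwise* if, in addition, every $B_ag$ is a scalar. The isotropic total variation $\sum_x|\nabla g(x)|$ is of difference type. The anisotropic one is pairwise.

The letter $C$ denotes constants that depend only on $\nu$, $r$, $b$ and the $t_j$.

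### B. Total Variation Projector

Fix $\varepsilon\in(0,1]$. Let $\theta$ vanish on $(-\infty,0]$ and have as second derivative the tent function of height $2$ on $[0,1]$. Then $\theta$ is convex, $C^2$ and piecewise polynomial, with $0\le\theta'\le1$ and $z_+-1\le\theta(z)\le z_+$. Put $\varrho=2+s_\nu$ and $\Lambda_j=\varrho^2/t_j$, and define

$$J_j^\varepsilon(g)=\sum_{a\in\mathcal A_j}\Big(\sqrt{|B_ag|^2+\varepsilon^2}-\varepsilon\Big),\qquad
\Psi(g)=\sum_{j}\Lambda_j\,\varepsilon N\,\theta\Big(\frac{J^\varepsilon_j(g)-t_jN}{\varepsilon N}\Big).$$

The smoothed projector and its optimal value are

$$P(f)=\operatorname*{argmin}_g\ \tfrac12\|f-g\|^2+\Psi(g),\qquad M(f)=\min_g\ \tfrac12\|f-g\|^2+\Psi(g).$$

The function $\Psi$ is convex, $C^2$ and invariant under adding constants. So $P=({\rm Id}+\Psi')^{-1}$ is a nonexpansive $C^1$ diffeomorphism that preserves the mean, with $P'(f)=(I+\Psi''(Pf))^{-1}$. It is the identity on $\mathcal C$, where $\Psi$ vanishes. In particular $\|Pf\|\le\|f\|$.

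**Proposition 1.** *There is $\kappa\le C/\varepsilon$ such that the following hold.*

1. *$\langle w,\Psi''(g)w\rangle\le\kappa\|\nabla w\|^2$ for all $g,w$.*
2. *If $\|f\|_N\le\varrho$, then $\|Pf-{\rm Proj}_{\mathcal C}f\|_N^2\le C\varepsilon$ and $|2M(f)/N-d(f,\mathcal C)^2|\le C\varepsilon$.*
3. *If $\mathcal C$ is of difference type, then $\mu_{Pf}\preceq\mu_f$.*
4. *If $\mathcal C$ is pairwise, then $P'(f)=A-\Gamma$, where $\|\Gamma\|_{\rm HS}\le\sqrt r$, and $A$ is a symmetric stochastic matrix with $\langle w,(I-A)w\rangle\le\kappa\|\nabla w\|^2$.*

*Proof:* Differentiation gives

$$\Psi'=\sum_j\lambda_j(J_j^\varepsilon)',\qquad\Psi''=\sum_j\lambda_j(J_j^\varepsilon)''+\sum_j\frac{\alpha_j}{\varepsilon N}(J_j^\varepsilon)'(J_j^\varepsilon)'^{\top}, \tag{7}$$

where $\lambda_j\in[0,\Lambda_j]$ and $\alpha_j\in[0,2\Lambda_j]$ depend on $g$. By (6),

$$\langle w,(J_j^\varepsilon)''w\rangle\le b\|\nabla w\|^2/\varepsilon,\qquad\langle(J_j^\varepsilon)',w\rangle^2\le b^2N\|\nabla w\|^2.$$

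This proves 1).

Let $p={\rm Proj}_{\mathcal C}f$. As $0$ is strictly feasible, there are multipliers $\lambda_j^\star\ge0$ with $f-p\in\sum_j\lambda_j^\star\partial J_j(p)$. Homogeneity and complementary slackness yield

$$N\sum_j\lambda_j^\star t_j=\langle f-p,p\rangle\le\|f\|^2/4.$$

Thus $\lambda^\star_j\le\Lambda_j$, and $p$ minimizes $\frac12\|f-\cdot\|^2+\Psi_0$ for the exact penalty $\Psi_0=\sum_j\Lambda_j(J_j-t_jN)_+$. Moreover $\Psi_0-C\varepsilon N\le\Psi\le\Psi_0$. The two optimal values therefore differ by at most $C\varepsilon N$. Both objectives are $1$-strongly convex, so $\|Pf-p\|^2\le C\varepsilon N$. This proves 2).

Let $g=Pf$ and let $U$ be convex and differentiable. Then

$$\sum_xU(f_x)-\sum_xU(g_x)\ge\langle U'(g),\Psi'(g)\rangle=\sum_j\lambda_j\sum_{a\in\mathcal A_j}\frac{\langle B_ag,B_aU'(g)\rangle}{\sqrt{|B_ag|^2+\varepsilon^2}}.$$

For a constraint of difference type each numerator is nonnegative, because $U'$ is nondecreasing. This proves 3).

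In the pairwise case, the first sum in the expression (7) of $\Psi''$ is a graph Laplacian $\mathcal L$ with nonnegative weights. Hence $A=(I+\mathcal L)^{-1}$ is symmetric and stochastic, and $I-A\le\mathcal L\le\Psi''$ as quadratic forms. The second sum is positive semidefinite of rank at most $r$. So $\Gamma=A-P'$ has rank at most $r$ and $0\le\Gamma\le I$. This proves 4). ∎

### C. Histogram Equalization

The equalization ${\rm Eq}(g)$ is a nearest point to $g$ in $\mathcal C_V$. It gives the level $v_i$ to the pixel of rank $i$, with ties broken by any measurable rule. For $\sigma\in(0,1]$, its smoothed version is

$$R(g)=\mathbb E\,{\rm Eq}(g+\sigma Z)=H'(g),\qquad H(g)=\mathbb E\max_{f\in\mathcal C_V}\langle f,g+\sigma Z\rangle.$$

The function $H$ is convex and real analytic, being the Gaussian convolution of a convex Lipschitz function. The map $R$ takes values in $\operatorname{conv}\mathcal C_V$.

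To an image $g$ we attach a smoothed histogram, the increasing map that sends it to $\nu$, and an *entropy gap*:

$$\rho_g=\mu_g*\gamma_\sigma,\qquad\varphi_g=Q\circ F_{\rho_g},\qquad\Delta(g)=h(\nu)-h(\rho_g).$$

The next proposition says that $R'$ is nearly diagonal, and that its diagonal has geometric mean at least $e^{\Delta}$.

**Proposition 2.** *Assume (H). For every $g$, with $y=g+\sigma Z$,*

$$\mathbb E\|{\rm Eq}(y)-\varphi_g(y)\|_N^2\le CN^{-1/2}. \tag{8}$$

*One has $R'(g)=D+K$, where $D$ is diagonal and*

$$0<D_x\le\frac L\sigma,\qquad\frac1N\sum_x\log D_x\ge\Delta(g),\qquad\|K\|_{\rm HS}\le\frac{CN^{1/4}}\sigma. \tag{9}$$

*The kernel of $R'(g)$ consists of the constant images, and $\|R'(g)\|\le2\|v\|_\infty/\sigma$.*

*Proof:* Write $\varphi=\varphi_g$ and $\rho=\rho_g$. The variables $\varphi(y_x)$ are independent, and the average of their laws is $\nu$. Their empirical distribution function $\hat F$ thus has mean $F_\nu$ and variance at most $F_\nu(1-F_\nu)/N$. Applying the inequality $(z_1-z_2)^2\le4\big|\int_{z_1}^{z_2}|z|\,dz\big|$ to quantile functions gives

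$$\mathbb E\,W(\mu_{\varphi(y)},\nu)^2\le4\int|z|\,\mathbb E|\hat F(z)-F_\nu(z)|\,dz\le CN^{-1/2}.$$

The last bound uses the sub-Gaussian tails of $\nu$. Since $\varphi$ is increasing, ${\rm Eq}(y)={\rm Eq}(\varphi(y))$ almost surely, and (8) follows from (5).

The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $\rho\le\mathcal I(F_\rho)/\sigma$. Hence $\Phi^{-1}\circ F_\rho$ is $1/\sigma$-Lipschitz, and $0<\varphi'\le L/\sigma$. Set $D_x=\mathbb E\varphi'(y_x)$. Integration by parts gives

$$R'(g)=\sigma^{-1}\mathbb E[{\rm Eq}(y)Z^\top],\qquad D=\sigma^{-1}\mathbb E[\varphi(y)Z^\top].$$

The bound on $K=R'(g)-D$ now follows from (2) and (8). Since $\varphi'=\rho/\nu(\varphi)$, Jensen's inequality gives

$$\frac1N\sum_x\log D_x\ge\int\log\varphi'\,d\rho=h(\nu)-h(\rho).$$

Adding a constant to $g$ does not change $R(g)$. Conversely, suppose $R'(g)w=0$. The second derivative of $\max_{f\in\mathcal C_V}\langle f,\cdot\rangle$ in the direction $w$ is a nonnegative measure whose Gaussian convolution vanishes at $g$, so it is zero. Then $\langle f,w\rangle$ is the same for all $f\in\mathcal C_V$. Exchanging two pixels of $f$ shows that $w$ is constant.

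Finally, ${\rm Eq}(y)_x$ is nonincreasing in $y_{x'}$ for $x'\ne x$. So the symmetric matrix $R'(g)$ has nonpositive off-diagonal entries and zero row sums. Its diagonal entries are at most $\|v\|_\infty/\sigma$, which gives the norm bound. ∎

### D. Entropy Gap

Log-concavity is what allows the entropy gap to control the histogram. Write $\nu_\sigma=\nu*\gamma_\sigma$.

**Proposition 3.** *Assume (H), and suppose that $\mathcal C$ is of difference type or that $\nu$ is Gaussian. If $f\in\operatorname{conv}\mathcal C_V$ and $g=Pf$, then*

$${\rm KL}(\rho_g\|\nu_\sigma)\le\Delta(g)+C\sqrt\sigma,\qquad W(\mu_g,\nu)^2\le C\,{\rm KL}(\rho_g\|\nu_\sigma)+8\sigma^2. \tag{10}$$

*Proof:* Convolution preserves log-concavity, so $\nu_\sigma=e^{-U}$ with $U$ convex. For a constraint of difference type, Proposition 1 gives $\mu_g\preceq\mu_f\preceq\nu$, and hence $\rho_g\preceq\nu_\sigma$. If $\nu$ is Gaussian, $U$ is an even quadratic and $\|g\|_N\le s_\nu$. In both cases $\int Ud\rho_g\le\int Ud\nu_\sigma=h(\nu_\sigma)$. Therefore

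$${\rm KL}(\rho_g\|\nu_\sigma)=\int Ud\rho_g-h(\rho_g)\le\Delta(g)+h(\nu_\sigma)-h(\nu).$$

To bound the last difference, write $\nu=e^{-U_0}$ with $U_0$ convex and lower semicontinuous, and let

$$\tilde U(z)=\inf_{z'}\ U_0(z')+|z-z'|/\sqrt\sigma.$$

This function is $\sigma^{-1/2}$-Lipschitz and at most $U_0$. It equals $U_0$ on an interval and is affine with slopes $\pm\sigma^{-1/2}$ outside it. Thus $\int e^{-\tilde U}\le1+2\sqrt\sigma\|\nu\|_\infty$, and Gibbs' inequality gives

$$h(\nu_\sigma)\le\int\tilde Ud\nu_\sigma+\log\int e^{-\tilde U}\le h(\nu)+\sqrt\sigma+2\sqrt\sigma\|\nu\|_\infty.$$

This proves the first inequality.

The law $\nu_\sigma$ is the image of a planar standard Gaussian under $(z,z')\mapsto Q(\Phi(z))+\sigma z'$, which is $\sqrt{L^2+1}$-Lipschitz. The second inequality follows from (3) and $W(\mu_g,\nu)\le W(\rho_g,\nu_\sigma)+2\sigma$. ∎

## IV. Alternating Schemes

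### A. Synthesis with Smoothed Equalization

The first scheme smooths both steps of (1).

> **Algorithm 1: Synthesis with smoothed equalization.**
>
> **Initialization:** choose $\varepsilon,\sigma\in(0,1]$ and an image $f^{(0)}$.
>
> **Main iteration:** for $\ell=0,1,\dots$
> 1) *Spatial step:* $g^{(\ell)}=P(f^{(\ell)})$.
> 2) *Histogram step:* $f^{(\ell+1)}=R(g^{(\ell)})$.

*1) Convergence analysis:* The zero image is a fixed point far from $\mathcal C_V$, so some starting points must be excluded. They form a null set.

**Theorem 1.** *Assume (H), and suppose that $\mathcal C$ is of difference type or that $\nu$ is Gaussian. For Lebesgue almost every $f^{(0)}$, Algorithm 1 converges to an image $f^\star$ such that*

$$d(f^\star,\mathcal C)^2+d(f^\star,\mathcal C_V)^2\le C\Big(\varepsilon+\sqrt\sigma+\big(\varepsilon^{-1}+\sigma^{-1}\big)N^{-1/6}\Big). \tag{11}$$

*For $\varepsilon=\sigma=N^{-1/9}$, the right side is at most $CN^{-1/18}$.*

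*Proof:* We first show that every orbit converges. Let $\mathcal F(g)=\frac12\|g\|^2+\Psi(g)-H(g)$. Replacing $H$ by its tangent at $g^{(\ell)}$ gives a $1$-strongly convex majorant of $\mathcal F$, whose minimizer is $g^{(\ell+1)}$. Hence

$$\mathcal F(g^{(\ell+1)})+\tfrac12\|g^{(\ell+1)}-g^{(\ell)}\|^2\le\mathcal F(g^{(\ell)}),\qquad\mathcal F'(g^{(\ell+1)})=R(g^{(\ell)})-R(g^{(\ell+1)}).$$

The orbit is bounded and $R$ is Lipschitz. The function $\mathcal F$ is the sum of a semi-algebraic function and an analytic one, so it has the Kurdyka–Łojasiewicz property [16]. For a $C^1$ function with this property, a bounded sequence converges if each step decreases the function by a fixed multiple of its squared length, and the new gradient is at most a fixed multiple of that length [7, Theorem 2.9]. Thus $g^{(\ell)}$ and $f^{(\ell)}$ converge.

The map $G=R\circ P$ sends the space of zero mean images to itself, and $G(f)$ depends only on the zero mean part of $f$. By Proposition 2, $G'$ is invertible on this space. For a $C^1$ map with everywhere invertible Jacobian, the points whose orbit converges to a fixed point of spectral radius greater than one form a null set [17, Theorem 2].

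So for almost every start, the limit $f=f^\star$ and the image $g=Pf$ are such that $R'(g)P'(f)$ has spectral radius at most one. This matrix is similar to $P'^{1/2}R'P'^{1/2}$. Therefore, as quadratic forms,

$$R'(g)\le I+\Psi''(g). \tag{12}$$

We test (12) on low frequencies. Let $2q+1$ be the largest odd integer at most $N^{5/12}$, and let $m=(2q+1)^2$. Let $\Pi$ be the orthogonal projector onto the discrete Fourier modes with frequencies in $\{-q,\dots,q\}^2$. It is real, has rank $m$, and has constant diagonal $m/N$. Every $w$ in its range satisfies $\|\nabla w\|^2\le2\pi^2(m/N)\|w\|^2$, because $\nabla w$ is made of some of the periodic differences of $w$.

By Proposition 2 and the arithmetic-geometric mean inequality,

$${\rm tr}(\Pi R'(g))=\frac mN\sum_xD_x+{\rm tr}(\Pi K)\ge m\,e^{\Delta(g)}-C\sqrt m\,N^{1/4}/\sigma.$$

By Proposition 1,

$${\rm tr}\big(\Pi(I+\Psi''(g))\big)\le m\,(1+2\pi^2\kappa m/N).$$

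Since $N^{5/6}/9\le m\le N^{5/6}$, inequality (12) gives

$$\Delta(g)\le e^{\Delta(g)}-1\le C(\varepsilon^{-1}+\sigma^{-1})N^{-1/6}.$$

Proposition 3 and (5) now bound $d(g,\mathcal C_V)^2$ by the right side of (11). Since $f=R(g)$,

$$\|f-g\|_N\le\mathbb E\|{\rm Eq}(g+\sigma Z)-g\|_N\le d(g,\mathcal C_V)+2\sigma.$$

Finally $d(g,\mathcal C)^2\le C\varepsilon$ by Proposition 1. The triangle inequality gives (11). ∎

**Remark 1.** *The proof shows that every fixed point violating (11) is linearly unstable. The exponents have not been optimized.*

### B. Entropy Budget

Theorem 1 examines one fixed point at a time. To obtain a rate we must follow the instability along the orbit. For pairwise constraints, the Jacobians are close to matrices with nonnegative entries, and their product can be studied with a random walk.

**Proposition 4.** *Assume (H) and let $\mathcal C$ be pairwise. Run Algorithm 1 from a standard Gaussian image $\xi$, and put $\beta=\max(1,L,2\|v\|_\infty)/\sigma$. Then for all $\ell\ge1$,*

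$$\sum_{k=0}^{\ell-1}\mathbb E\,\Delta(g^{(k)})\le\tfrac12\log\Big(2\pi e\big(2\kappa\ell^2+\tfrac1{12}\big)\Big)+\log\big(s_\nu+C\ell\beta^\ell N^{-1/4}\big). \tag{13}$$

*Proof:* Write $P'(f^{(k)})=A_k-\Gamma_k$ and $R'(g^{(k)})=D_k+K_k$, as in Propositions 1 and 2. Let $\mathcal J$ be the Jacobian of $\xi\mapsto f^{(\ell)}$, and let

$$\mathcal J^+=D_{\ell-1}A_{\ell-1}\cdots D_0A_0.$$

The matrices $R'(g^{(k)})P'(f^{(k)})$ and $D_kA_k$ have operator norm at most $\beta$. Their difference is $K_kP'(f^{(k)})-D_k\Gamma_k$, whose Frobenius norm is at most $C\beta N^{1/4}$. Telescoping gives $\|\mathcal J-\mathcal J^+\|_{\rm HS}\le C\ell\beta^\ell N^{1/4}$.

Integration by parts gives $\mathbb E\mathcal J=\mathbb E[f^{(\ell)}\xi^\top]$, so $\|\mathbb E\mathcal J\|_{\rm HS}\le s_\nu\sqrt N$ by (2). With $\bar{\mathcal J}=\mathbb E\mathcal J^+$, we obtain

$$N^{-1/2}\|\bar{\mathcal J}\|_{\rm HS}\le s_\nu+C\ell\beta^\ell N^{-1/4}. \tag{14}$$

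Given $\xi$, draw a uniform pixel $X_\ell$. For $k=\ell-1,\dots,0$, draw $X_k$ from $X_{k+1}$ with transition matrix $A_k$. These matrices are doubly stochastic, so each $X_k$ is uniform given $\xi$. Define

$$S=\sum_{k=0}^{\ell-1}\log(D_k)_{X_{k+1}}.$$

By (9), $\mathbb ES$ is at least the left side of (13).

Let $p_{xx'}=\mathbb P(X_0=x'\mid X_\ell=x)$, where $\xi$ is averaged out. Expanding the product $\mathcal J^+$ over paths gives

$$\bar{\mathcal J}_{xx'}=p_{xx'}\,\mathbb E[e^S\mid X_\ell=x,\ X_0=x'].$$

We apply Jensen's inequality twice, with sums over the pairs where $p_{xx'}>0$:

$$\begin{aligned}
\mathbb ES&\le\sum_{x,x'}\frac{p_{xx'}}N\log\frac{\bar{\mathcal J}_{xx'}}{p_{xx'}}
=\frac12\sum_{x,x'}\frac{p_{xx'}}N\log\frac{\bar{\mathcal J}_{xx'}^2}{p_{xx'}}+\frac12{\rm Ent}(X_0\mid X_\ell)\\
&\le\frac12\log\frac{\|\bar{\mathcal J}\|_{\rm HS}^2}N+\frac12{\rm Ent}(X_0-X_\ell).
\end{aligned} \tag{15}$$

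It remains to bound the displacement of the walk. Let $w(x)$ be either coordinate of the pixel $x$, so that $\|\nabla w\|^2\le N$. By Proposition 1,

$$\mathbb E\big[(w(X_k)-w(X_{k+1}))^2\mid\xi\big]=\frac2N\langle w,(I-A_k)w\rangle\le2\kappa.$$

By the triangle inequality in $L^2$, each coordinate of $X_0-X_\ell$ has second moment at most $2\kappa\ell^2$. Subadditivity of entropy and (4) give

$${\rm Ent}(X_0-X_\ell)\le\log\big(2\pi e(2\kappa\ell^2+\tfrac1{12})\big).$$

Inserting this and (14) in (15) proves (13). ∎

**Remark 2.** *The smoothing $\sigma$ appears on the right of (13) only in a term that vanishes as $N\to\infty$. This is what allows us to remove it.*

### C. Synthesis with Exact Equalization

In the second scheme, every iterate after the initial one has exactly the prescribed gray levels.

> **Algorithm 2: Synthesis with exact equalization.**
>
> **Initialization:** choose $\varepsilon\in(0,1]$ and draw a standard Gaussian image $f^{(0)}=\xi$.
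>
> **Main iteration:** for $\ell=0,1,\dots$
> 1) *Spatial step:* $g^{(\ell)}=P(f^{(\ell)})$.
> 2) *Histogram step:* $f^{(\ell+1)}={\rm Eq}(g^{(\ell)})$.

*1) Convergence analysis:* The map ${\rm Eq}$ is discontinuous at images with many ties. A bound on relative entropy excludes these images.

**Proposition 5.** *Assume (H). Consider deterministic images $g,\tilde g$ along a sequence where $N\to\infty$, $\sigma\to0$ and $\|g-\tilde g\|_N\to0$. Suppose that ${\rm KL}(\rho_{\tilde g}\|\pi)$ stays bounded, where $\pi$ is $\gamma_1$ or $\nu_\sigma$. Then $\|{\rm Eq}(g)-R(\tilde g)\|_N\to0$, however ties are broken.*

*Proof:* Write $\rho=\rho_{\tilde g}$. Every Borel set $E$ satisfies

$$\rho(E)\log(1/\pi(E))\le{\rm KL}(\rho\|\pi)+\log2.$$

The density of $\pi$ is bounded independently of $\sigma$. Hence the functions $F_\rho$ have a common modulus of continuity.

Let $x$ be a uniform pixel, $y=\tilde g+\sigma Z$, and $u=F_\rho(y_x)$. Let $i$ be the rank given to $x$ by ${\rm Eq}(g)$, and draw $u'$ uniformly in $[i/N,(i+1)/N)$. Both $u$ and $u'$ are uniform on $(0,1)$, and

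$$\varphi_{\tilde g}(y_x)=Q(u),\qquad{\rm Eq}(g)_x=Q_N(u'),\qquad F_{\mu_g}(g_x-)\le u'\le F_{\mu_g}(g_x).$$

Now $y_x$ has law $\rho$, $g_x$ has law $\mu_g$, and $y_x-g_x\to0$ in $L^2$. The common modulus of continuity implies that $F_{\mu_g}-F_\rho\to0$ uniformly, and then that $u-u'\to0$ in probability.

Approximating $Q$ in $L^2(0,1)$ by uniformly continuous functions, and using $Q_N\to Q$, we get

$$\mathbb E\|\varphi_{\tilde g}(y)-{\rm Eq}(g)\|_N^2=\mathbb E|Q(u)-Q_N(u')|^2\to0.$$

By (8), also $\mathbb E\|{\rm Eq}(y)-{\rm Eq}(g)\|_N^2\to0$. Jensen's inequality concludes. ∎

**Theorem 2.** *Assume (H) and let $\mathcal C$ be pairwise. For every $\varepsilon\in(0,1]$ and $\ell\ge2$, the iterates of Algorithm 2 satisfy*

$$\limsup_{n\to\infty}\ \mathbb E\ \sup_{k\ge\ell}\ d(f^{(k)},\mathcal C)^2\le C\Big(\frac{\log(\ell/\varepsilon)}{\ell}+\varepsilon\Big). \tag{16}$$

*Proof:* Fix $\ell$ and $\varepsilon$. Let $\tilde f^{(k)},\tilde g^{(k)}$ be the iterates of Algorithm 1 from the same $\xi$, with $\sigma=1/\log N$. Write $\rho_k=\rho_{\tilde g^{(k)}}$. Then $\beta\le N^{o(1)}$, so the upper limit of the right side of (13) is at most $C\log(\ell/\varepsilon)$.

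For $k=0$ we have the identity

$$\Delta(\tilde g^{(0)})={\rm KL}(\rho_0\|\gamma_1)+h(\nu)-\tfrac12\log2\pi-\tfrac12\big(\|\tilde g^{(0)}\|_N^2+\sigma^2\big),$$

and $\mathbb E\|\tilde g^{(0)}\|_N^2\le1$. For $k\ge1$, Proposition 3 applies. Proposition 4 therefore gives

$$\limsup_{n\to\infty}\Big(\mathbb E\,{\rm KL}(\rho_0\|\gamma_1)+\sum_{k=1}^{\ell-1}\mathbb E\,{\rm KL}(\rho_k\|\nu_\sigma)\Big)\le C\log(\ell/\varepsilon). \tag{17}$$

We claim that $\|f^{(k)}-\tilde f^{(k)}\|_N\to0$ in $L^2$ for every $k\le\ell$. This is clear for $k=0$. Suppose it holds for some $k<\ell$. Since $P$ is nonexpansive, $\|g^{(k)}-\tilde g^{(k)}\|_N\to0$ in $L^2$. By (17) and Markov's inequality, the relative entropy of $\rho_k$ is bounded in probability.

Proposition 5 holds along every deterministic sequence, so it holds uniformly on sets where the relative entropy is bounded. It follows that $\|f^{(k+1)}-\tilde f^{(k+1)}\|_N\to0$ in probability. This norm is at most $2s_\nu$, so the convergence holds in $L^2$, and the claim follows by induction.

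The claim, the second inequality in (10), and (17) yield

$$\limsup_{n\to\infty}\ \sum_{k=1}^{\ell-1}\mathbb E\,W(\mu_{g^{(k)}},\nu)^2\le C\log(\ell/\varepsilon). \tag{18}$$

We finish by monotonicity. For $k\ge1$, the image $f^{(k)}$ lies in $\mathcal C_V$, and $f^{(k+1)}$ is a nearest point of $\mathcal C_V$ to $g^{(k)}$. Thus

$$M(f^{(k+1)})\le\tfrac12\|f^{(k+1)}-g^{(k)}\|^2+\Psi(g^{(k)})\le M(f^{(k)}).$$

Let $1\le k<\ell\le k'$. By Proposition 1 and (5),

$$d(f^{(k')},\mathcal C)^2\le d(f^{(k+1)},\mathcal C)^2+C\varepsilon\le2W(\mu_{g^{(k)}},\nu)^2+C\varepsilon.$$

Take the supremum over $k'$, average over $k$, and use (18). This gives (16). ∎

**Remark 3.** *The supremum in (16) is inside the limit, so the bound also holds for a run of any greater length on a given large image. The required image size depends on $\ell$ and $\varepsilon$, and we do not estimate it.*

**Remark 4.** *Two obstacles limit this argument. At $\varepsilon=0$, the walk can cross an entire flat region in one step, and the bound on its displacement is lost. For the isotropic discretization, $\Psi''$ can have positive off-diagonal entries, and $P'$ need not be close to a stochastic matrix.*

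## V. Examples

### A. Total Variation with a Uniform Histogram

Let $\nu$ be uniform on $[-\frac12,\frac12]$, which is the setting of [2] up to a shift. The smoothed equalization is then explicit:

$$R(g)_x=\frac1N\sum_{x'}\Phi\Big(\frac{g_x-g_{x'}}{\sigma\sqrt2}\Big)-\frac12.$$

Take the isotropic ball $\|f\|_{\rm TV}\le tN$ and $\varepsilon=\sigma=N^{-1/9}$. By Theorem 1, Algorithm 1 started from Gaussian or uniform white noise converges almost surely, and its limit is within $CN^{-1/36}$ per pixel of both constraints.

For the anisotropic ball, take $\varepsilon=\delta^2$ with $\delta\le\frac12$. By Theorem 2, after $O(\delta^{-2}\log(1/\delta))$ iterations on a large enough image, Algorithm 2 has the exact histogram and satisfies

$$\mathbb E\,(\|f^{(\ell)}\|_{\rm TV}/N-t)_+\le C\delta.$$

Here we used $\|w\|_{\rm TV}\le4N\|w\|_N$. The same conclusion holds for any fixed weighted stencil of pixel pairs, including those that approximate the Euclidean perimeter [18].

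### B. Wavelet Constraints

Take finitely many finitely supported filters of zero sum, applied wherever they fit inside the image. Each output is a bounded combination of nearby differences, so (6) holds. For a Gaussian histogram, Theorem 1 thus covers simultaneous $\ell^1$ bounds on a fixed number of subbands of a compactly supported wavelet transform.

### C. A Bimodal Histogram

Without (H), the iteration can stall although the constraints intersect.

**Proposition 6.** *Let $\nu$ be uniform on $[-101,-100]\cup[100,101]$, let $n$ be even, and let $\mathcal C$ be the anisotropic ball of radius $180N$. Then $\mathcal C\cap\mathcal C_V\neq\emptyset$. However, for every $\varepsilon\in(0,1]$, with probability tending to one as $n\to\infty$, Algorithm 2 satisfies $d(f^{(\ell)},\mathcal C)\ge4$ for all $\ell\ge1$.*

*Proof:* Placing the levels in raster order gives a total variation of at most $202(n+1)$, so the intersection is not empty.

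With probability tending to one, $\xi\in\mathcal C$, and so $f^{(1)}={\rm Eq}(\xi)$. The signs of ${\rm Eq}(\xi)$ form a uniformly random balanced pattern. By Chebyshev's inequality, $(1+o(1))N$ edges join opposite signs, in probability.

Let $f\in\mathcal C_V$ and $g=Pf$. By (7), $f-g=\lambda(J^\varepsilon)'(g)$, and the entries of $(J^\varepsilon)'(g)$ are bounded by $4$. If $\lambda>0$, convexity gives $\langle(J^\varepsilon)'(g),g\rangle\ge J^\varepsilon(g)\ge180N$. Hence

$$180N\lambda\le\langle f-g,g\rangle\le\|f\|^2/4\le101^2N/4,$$

and $\|f-g\|_\infty<57$. So $f$, $g$ and ${\rm Eq}(g)$ have the same signs, and the pattern never changes.

Each edge between opposite signs contributes at least $200$. With probability tending to one, $\|f^{(\ell)}\|_{\rm TV}\ge196N$ for all $\ell\ge1$. The inequality $\|w\|_{\rm TV}\le4N\|w\|_N$ concludes. ∎

## Conclusion

For log-concave histograms satisfying (H), alternating a smoothed total variation projection with histogram equalization drives white noise close to both constraints. With smoothed equalization, this holds almost surely and includes the isotropic total variation. With exact equalization and pairwise constraints, it holds on large images after a number of iterations that does not depend on their size. The common reason is inequality (9): entropy removed from the histogram returns as sensitivity to the initial noise.

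It remains open whether Theorem 2 holds for $\varepsilon=0$, or for constraints that are not pairwise. Another question is which histograms lie between the log-concave case and the failure of Proposition 6.
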